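\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs,microtype}
\usepackage[round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,allcolors=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Minimax Power of Restricted Permutations\\ in Kernel Two-Sample Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much the separation rate of a fixed-kernel MMD test can be improved by restricting its permutations. We optimize over all permutation distributions that depend on the pooled sample but not on the labels. The alternatives are $s$-smooth densities on the $d$-dimensional torus at $L^2$ distance $N^{-s/(2s+\kappa)}$. For a Mat\'ern kernel of order $r$, full relabeling has threshold $\kappa=2r$, and for the Gaussian kernel ($r=\infty$) it has no polynomial rate. We prove three results. First, permutation sets chosen without the data never lower this threshold. Second, a Bonferroni combination of finitely many block-swap $p$-values lowers it to $\min\{d,2r-1\}$. This is sharp: below it, every restricted $p$-value is asymptotically powerless. Third, a single restricted $p$-value has no sharp transition between success and failure. At $\kappa=2r-t$, with $1/t$ not an integer, its minimax error lies between $1/(4\lceil 1/t\rceil)$ and $1/\lceil 1/t\rceil$. One restricted test therefore reduces the minimum detectable effect by a power of $N$, but the exponent depends on the error that is tolerated. All the tests are exactly valid in finite samples.
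\end{abstract}

\section{Introduction}

A permutation test has two ingredients, a statistic and a rule for relabeling the data. Most power theory varies the first and takes the second to be uniform on the symmetric group. Validity does not require this choice. Extending \citet{besag} and \citet{hemerik}, \citet{ramdas} built an exact $p$-value from an arbitrary distribution on permutations, and left its power for later study.

Some gains from non-uniform relabeling are known. \citet{koninghemerik} showed that a well-chosen subgroup can outperform a Monte Carlo sample of the same size. \citet{koning} showed that it can outperform the whole group for the maxT method, and noted that it is unclear how a general distribution should be chosen. For the difference in means, \citet{kimkim} characterized the fixed distributions that retain the local power of full relabeling under Gaussian noise, and obtained a gain for stratified data. Local permutations \citep{kimlocal} and cheap permutations \citep{cheap} serve other ends, namely conditional validity and speed.

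\citet{ho} proposed to form blocks from the pooled sample and to swap only a fraction $\rho$ of the points between them. That paper argues that this reduces the minimum detectable effect (MDE) of the maximum mean discrepancy (MMD) test, and it asks for a minimax theory of the blocks, the swaps and $\rho$. Its argument compares the variance of one swap with that of a complete relabeling, and it bounds both critical values from above, so the power comparison remained open. There is much to gain, because fixed-kernel tests are minimax suboptimal \citep{bly,hsl,gerber}. The established remedies change the statistic, by shrinking the bandwidth or by spectral regularization \citep{schrab,hsl,hs}. We ask what can be achieved by changing only the permutations.

\paragraph{Our perspective.}
A restricted test compares the statistic before and after a permutation $\pi$. Swapping points at distance $1/m$ divides the noise of this comparison by $m$, yet it still disturbs a signal of frequency $m$. This produces a polynomial gain. The gain is limited by \emph{masking}: a smooth component of the alternative can be too weak for such swaps to detect, and still strong enough to restore the noise. Every scale of permutation can be masked, but well-separated scales cannot be masked together. For this reason, two $p$-values can do what no single $p$-value can.

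\paragraph{Contributions.}
Write the separation as $N^{-s/(2s+\kappa)}$, so that smaller $\kappa$ is harder. The classical minimax exponent for unrestricted tests is $\kappa=d/2$ \citep{ingster}.
\begin{itemize}
\item \textbf{The exact threshold for restricted permutations.}
Finitely many restricted $p$-values detect all alternatives when $\kappa>\min\{d,2r-1\}$, and they are powerless below this value (Theorem~\ref{thm:family}). For the Laplace kernel, adding one block-swap test to the classical test lowers the threshold from $d+1$ to $d$. For the Gaussian kernel, restriction lowers it from $\infty$ to $d$.

\item \textbf{No gain from fixed sets.}
Subsets, subgroups and distributions chosen independently of the data do not improve on the threshold $2r$ of full relabeling (Theorem~\ref{thm:family}).

\item \textbf{The optimal error of one $p$-value.}
For Mat\'ern kernels, we determine the minimax error of a single restricted test within a factor of four (Theorem~\ref{thm:single}). At level $\alpha$ and power $1-\beta$, with $\alpha+\beta<1/4$, the best reduction in $\kappa$ lies between $\beta$ and $8(\alpha+\beta)$. For the Gaussian kernel, a single test with these errors has no polynomial rate.
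\end{itemize}
To our knowledge, these are the first results in which restricting the permutations improves the separation exponent of a nonparametric test, and the first matching rate bounds over all label-independent designs.

Section~\ref{sec:setup} defines the model and two swap schemes, and Section~\ref{sec:upper} analyzes them. Section~\ref{sec:lower} constructs alternatives that are hard for every scheme. Section~\ref{sec:power} proves the main theorems, and Section~\ref{sec:design} draws the consequences for design.

\section{Setup and Swap Constructions}
\label{sec:setup}

\subsection{Two-sample framework and notation}

We observe $N$ independent pairs $(Z_i,g_i)$. The label $g_i$ is a fair sign, and $Z_i$ has density $p_{g_i}$ on $(\mathbb R/2\pi\mathbb Z)^d$ with respect to normalized Lebesgue measure. The null hypothesis is $p_+=p_-$. Put
\[
\mu=\tfrac12(p_++p_-),\qquad f=\tfrac12(p_+-p_-),\qquad \theta=f/\mu .
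\]
The pooled sample $Z$ is i.i.d.\ from $\mu$. Given $Z$, the labels are independent with means $\theta(Z_i)$. We identify a function with the vector of its values at the $Z_i$, and write $|\cdot|$ for the Euclidean norm.

Fix $0<c_0<1<C_0$. The alternatives are
\[
\mathcal C(\varepsilon)=\{(p_+,p_-):\ \|p_\pm\|_{H^s}\le C_0,\ p_\pm\ge c_0,\ \|f\|_2\ge\varepsilon\},
\qquad \varepsilon=N^{-s/(2s+\kappa)},\quad\kappa>0,
\]
where $\|u\|_{H^s}^2=\sum_\omega\langle\omega\rangle^{2s}|\hat u(\omega)|^2$ and $\langle\omega\rangle^2=1+|\omega|^2$. Throughout, $m$ is an integer of order $\varepsilon^{-1/s}$, so that
\begin{equation}\label{eq:scales}
\varepsilon\asymp m^{-s},\qquad N\varepsilon^2\asymp m^\kappa .
\end{equation}
The kernel $k(x-y)$ is fixed, with a parameter $\ell>0$, and is of one of two types:
\begin{itemize}
\item \emph{Mat\'ern of order $r$}: $\hat k(\omega)=(\ell+|\omega|^2)^{-r}$, with $r>d/2$, $r\ge1$ and $s\ge r+1$. The periodized Laplace kernel has $2r=d+1$.
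\item \emph{Gaussian}: $\hat k(\omega)=e^{-\ell|\omega|^2}$, with $s>d/2+1$. Here we set $r=\infty$.
\end{itemize}
Unadorned norms and inner products are those of the reproducing kernel Hilbert space, $\|u\|^2=\sum_\omega|\hat u(\omega)|^2/\hat k(\omega)$. Define
\[
\Phi_i=k(\cdot-Z_i),\qquad \Psi_i=\Phi_i-\frac1{N-2}\sum_j\Phi_j,\qquad
U(x)=\sum_ix_i\Psi_i,\qquad T(x)=\|U(x)\|^2 .
\]
The witness function is $w=k*f$. We put $M=\|w\|$ and $B=\sqrt N M$, and note that $U(g)=Nw+O_P(\sqrt N)$.

Constants may depend on $d,s,\kappa,k,c_0,C_0$. Stochastic order statements hold along arbitrary sequences of alternatives and schemes, and are therefore uniform.

\begin{lemma}[The unbiased MMD as a squared norm]
If both groups have at least two points, the unbiased $\widehat{\mathrm{MMD}}^2$ is an increasing affine function of $T(g)$, with coefficients that are unchanged by relabeling.
\end{lemma}

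\begin{proof}
The unbiased statistic is unchanged when each off-diagonal kernel entry $k_{ij}$ is replaced by $k^\circ_{ij}=k_{ij}-a_i-a_j$. Taking $a_i=(N-2)^{-1}\sum_jk_{ij}$ plus a suitable constant makes all off-diagonal row sums zero; this is the U-centering of \citet{szekely}. The two within-group sums of $k^\circ$ are then equal, and the between-group sum is their negative. So the statistic is a positive multiple of $\sum_{i\ne j}g_ig_jk^\circ_{ij}$. On expansion, this differs from $T(g)$ by a function of $Z$ and $\sum_ig_i$.
\end{proof}

\subsection{Restricted schemes and validity}

For a permutation $\sigma$ write $x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(N)})$.

\begin{definition}[Scheme]
A \emph{scheme} is a probability distribution $q$ on $S_N$ that may depend on $Z$ and on external randomness, but not on $g$. It is \emph{fixed} if it does not depend on $Z$. Its $p$-value is
\[
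P=\sum_\sigma q(\sigma)\,\mathbf 1\{T(g_{\sigma_0^{-1}\sigma})\ge T(g)\},\qquad\sigma_0\sim q .
\]
\end{definition}

Under the null, $\Prob(P\le\alpha)\le\alpha$ for every $N$ and $\alpha$. This is Theorem~1 of \citet{ramdas}, applied conditionally on $(Z,q)$. Monte Carlo $p$-values are included, by taking $q$ to be the empirical distribution of the draws.

Let $\pi=\sigma_0^{-1}\sigma_1$, where $\sigma_0,\sigma_1$ are independent draws from $q$. Given $Z$, the permutation $\pi$ is independent of $g$ and has the same law as $\pi^{-1}$. Write $i'=\pi^{-1}(i)$ and $V(x)=\sum_ix_i(\Phi_i-\Phi_{i'})$. The basic comparison is
\begin{equation}\label{eq:D}
D(x)=D_\pi(x)=T(x)-T(x_\pi)=2\ip{U(x)}{V(x)}-\|V(x)\|^2=x^\top Ax,
\end{equation}
where $A_{ij}=\ip{\Psi_i}{\Psi_j}-\ip{\Psi_{i'}}{\Psi_{j'}}$. The matrix $A$ has bounded entries and trace zero, and
\begin{equation}\label{eq:Ax}
(Ax)_i=\ip{\Phi_i-\Phi_{i'}}{U(x)}+\ip{\Psi_{i'}}{V(x)} .
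\end{equation}
Comparisons are linked to power by
\begin{equation}\label{eq:EP}
\Prob(D(g)\le0)=\E P\le\alpha+\Prob(P>\alpha).
\end{equation}

\subsection{Local and complementary swap schemes}

A \emph{swap scheme} selects disjoint pairs of indices and swaps each pair independently with probability $1/2$. It is thus uniform on a subgroup. Both of our constructions use a grid of $m^d$ congruent cubes, where $m$ is a sufficiently large constant multiple of $\varepsilon^{-1/s}$.

\paragraph{The local scheme with ratio $\rho\le1/4$.}
Fix a small constant $\rho_0\in(0,1/2]$ and form $\lfloor\rho_0N/m^d\rfloor$ batches of $m^d$ consecutive indices. For each batch, shift the grid by an independent uniform vector. Whenever a cube contains exactly two points of the batch, pair them. From the indices outside the batches, form $\lfloor\rho N\rfloor$ further \emph{global} pairs without looking at the data.

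\paragraph{The complementary schemes $(L,+)$ and $(L,-)$.}
Let $\zeta$ be constant on each cube, with independent values uniform on $[-1,1]$. Independently put each index $i$ in block $\mathcal B_+$ with probability $(1+\zeta(Z_i))/2$, and otherwise in $\mathcal B_-$. For $L\le N/2$, the scheme $(L,\pm)$ uses those pairs $(2j-1,2j)$, $j\le L$, whose first member is in $\mathcal B_\pm$. All these schemes share one $\zeta$. Compressing a distribution by a random bipartition is an idea from distributed testing \citep{acharya}.

\section{Drift and Variance of Restricted Comparisons}
\label{sec:upper}

We first record the behavior of full relabeling. Since $\|\sum_i\Psi_i\|=O(1)$, a uniform $\pi$ gives $\E[T(g_\pi)\mid Z,g]=O(N)$. Also $\sqrt{T(g)}=\sqrt N(B+O_P(1))$. Hence
\begin{equation}\label{eq:full}
B\to\infty\quad\Longrightarrow\quad P_{\mathrm{full}}\to0\ \text{ in probability}.
\end{equation}

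\subsection{Local swaps}

In this subsection the kernel is Mat\'ern, $\kappa=2r-t$ with $0<t<1$, and $\rho m^2\to\infty$. Let $v=\E V(\theta)/N$ under the local scheme.

\begin{lemma}[Drift]\label{lem:drift}
If $\rho_0$ is small enough, there is a number $W\gtrsim N^2(\rho M^2+m^{-2r}\|f\|_2^2)$ such that
\[
N^2\big(2\ip wv-\|v\|^2\big)\gtrsim W,\qquad N^2\|v\|^2\lesssim W,\qquad\|v\|_2^2\lesssim\rho M^2 .
\]
\end{lemma}

\begin{proof}
Let $h_1,h_2$ be independent and uniform on one grid cube. Put $h=h_2-h_1$, $\nabla_hu=u(\cdot+h)-u$ and $\bar\mu(x)=\E\mu(x+h_1)$. A swapped pair contributes $(\theta_i-\theta_j)(\Phi_i-\Phi_j)$ to $V(\theta)$. Averaging over the grid shift gives $v=v_0+\rho'w$, where $\rho'=\lfloor\rho N\rfloor/N$ and
\[
\ip{v_0}u=\gamma\,\E\!\int a\,\nabla_h\theta\,\nabla_hu,\qquad
a(x)=\mu(x)\mu(x+h)\big(1-m^{-d}\bar\mu(x-h_1)\big)^{m^d-2},
\]
with $\gamma\asymp\rho_0$. Write $a\nabla_h\theta=a_1\nabla_hf+a_2f$, where $a_1=a/\mu(\cdot+h)$ and $a_2=a\nabla_h(1/\mu)$. The spaces $H^r$ and $H^{r+1}$ are algebras, stable under smooth composition. Therefore $a_1\gtrsim1$, $\|a_1\|_{H^{r+1}}\lesssim1$ and $\|a_2\|_{H^r}\lesssim1/m$. By duality,
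\begin{equation}\label{eq:dual}
\|a_2f\|_{H^{-r}}\lesssim M/m,\qquad\|a\nabla_h\theta\|_{H^{-r}}\lesssim\|\nabla_hw\|+M/m .
\end{equation}

Next we use a commutator estimate of the type in \citet{katoponce}. Let $\mathcal L$ be the Fourier multiplier $\hat k^{-1/2}$. Separating the cases $|\nu|\le|\omega|$ and $|\nu|>|\omega|$ shows that
\[
|\hat k(\omega+\nu)^{-1/2}-\hat k(\omega)^{-1/2}|
\lesssim\langle\nu\rangle\langle\omega\rangle^{r-1}+\langle\nu\rangle^{r+1}\langle\omega\rangle^{-1}.
\]
Young's inequality and $\sum_\omega\langle\omega\rangle^{-2r}<\infty$ then give $\|\mathcal L(a_1u)-a_1\mathcal Lu\|_2\lesssim\|u\|_{H^{r-1}}$. Take $u=\nabla_hw$, so that $\nabla_hf=\mathcal L^2u$ and $\|u\|_{H^{r-1}}\lesssim M/m$. We obtain
\[
\int a_1\nabla_hf\,\nabla_hw=\int\mathcal Lu\,\mathcal L(a_1u)\ge c\|u\|^2-C\|u\|M/m .
\]
Put $\mathcal E=\E\|\nabla_hw\|^2$. Together with \eqref{eq:dual}, this yields
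\[
\ip w{v_0}\ge\gamma(c\mathcal E-CM^2/m^2),\qquad\|v_0\|^2\le C\gamma^2(\mathcal E+M^2/m^2).
\]
Consequently $2\ip wv-\|v\|^2\ge(2c\gamma-C\gamma^2)\mathcal E+(\rho'-C/m^2)M^2$. The first two inequalities follow with $W=N^2(\mathcal E+\rho M^2)$.

By the choice of $m$, at least half of $\|f\|_2^2$ lies at frequencies $1\le|\omega|\le m$. Since $r\ge1$,
\[
\mathcal E\asymp\sum_\omega\hat k(\omega)\min\{1,|\omega|^2/m^2\}|\hat f(\omega)|^2\gtrsim m^{-2r}\|f\|_2^2 .
\]
Finally, $\int v_0u=\ip{v_0}{k*u}$ and $\|\nabla_h(k*u)\|_{H^r}\lesssim\|u\|_2/m$. So \eqref{eq:dual} gives $\|v_0\|_2\lesssim M/m$, which proves the last inequality.
\end{proof}

\begin{lemma}[Power outside one window]\label{lem:local}
The $p$-value of the local scheme tends to zero in probability if
\[
\sqrt\rho\,(1+B)\to\infty\qquad\text{or}\qquad m^t\sqrt\rho\,(1+B)\to0 .
\]
\end{lemma}

\begin{proof}
Write $U(\theta)=Nw+e_U$ and $V(\theta)=Nv+e_V$. The batches are independent, and each contributes at most $C\sum_{i\in\text{batch}}|\theta_i|$ to $V(\theta)$ in norm. Hence $e:=\|e_U\|+\|e_V\|=O_P(\sqrt{Nm^d}\,\|f\|_2)$. By \eqref{eq:scales} and $s>d/2+1$,
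\begin{equation}\label{eq:small}
e^2/W=O_P(m^{d+t-2s})=o_P(1),\qquad\sqrt N e/W=O_P(m^{d/2+t-s})=o_P(1).
\end{equation}
The squared contribution of one batch to $\ip w{V(\theta)}$ is at most
\[
2\Big(\sum_{i\in\text{batch}}\theta_i^2\Big)\Big(\sum_{i<j\text{ in a common cube}}(w_i-w_j)^2\Big).
\]
Its expectation is $O((1+m^d\|f\|_2^2)m^{d-2}M^2)$, because $|\theta_i|\le1$ and $\|\nabla_hw\|_2\lesssim M/m$. The global pairs add variance $O(\rho NM^2)$. Thus $N\ip w{e_V}=O_P(N\sqrt\rho B)+o_P(W)$. Expanding \eqref{eq:D} and using Lemma~\ref{lem:drift},
\[
D(\theta)\ge cW-o_P(W)-O_P(N\sqrt\rho B).
\]

Given $(Z,\pi)$, the mean of $D(g)$ is $D(\theta)-\sum_i\theta_i^2A_{ii}=D(\theta)+o_P(W)$, and its variance is $O(\|A\|_F^2+|A\theta|^2)$. For any $u$ we have $\sum_i\ip{\Psi_i}u^2\lesssim\sum_iu(Z_i)^2$. Hence
\[
\E\|A\|_F^2\lesssim\E\sum_{i,j}\big(k(Z_i-Z_j)-k(Z_{i'}-Z_j)\big)^2
\lesssim\rho N^2+N^2m^{-2}+Nm^d\lesssim\rho N^2 .
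\]
The three terms come from global pairs, local pairs with $j$ outside the batch, and local pairs with $j$ inside it. The second uses $k\in H^1$, which holds since $4r>d+2$. By \eqref{eq:Ax},
\[
|A\theta|^2\lesssim N^2\sum_i(w_i-w_{i'})^2+N^2\sum_iv_i^2+Ne^2=O_P(\rho N^3M^2)+o_P(W^2),
\]
where we used Lemma~\ref{lem:drift} and \eqref{eq:small}. Altogether,
\begin{equation}\label{eq:snr}
\boxed{\quad D(g)\ge(c-o_P(1))W-O_P\big(N\sqrt\rho\,(1+B)\big),\qquad W\gtrsim N(\rho B^2+m^{-t}).\quad}
\end{equation}
Under either hypothesis the first term dominates, and \eqref{eq:EP} completes the proof.
\end{proof}

\subsection{Complementary swaps}

\begin{lemma}[One of two orientations succeeds]\label{lem:comp}
Let $\kappa>d$, and let the kernel be of either type. There is a list of values $L$, of bounded length and independent of the alternative, such that the smallest $p$-value of the schemes $(L,\pm)$ tends to zero in probability whenever $B\le\log N$.
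\end{lemma}

\begin{proof}
Put $\xi=m^{-d/2}\|f\|_2$ and
\[
v=\int\zeta(x)f(x)\big(k(\cdot-x)-k*\mu\big)\,dx .
\]
Independence across cubes gives $\|v\|=O_P(\xi)$. Given $\zeta$, the vector $V(g)$ is a sum of $L$ bounded i.i.d.\ terms with mean $\frac14\{2w\pm(v+w\int\zeta\mu)\}$. So $V(g)=\pm Lv/4+O_P(\sqrt L\log N)$. Since $\|U(g)\|=O_P(\sqrt N\log N)$,
\begin{equation}\label{eq:comp}
D(g)=\pm\tfrac L2\ip{U(g)}v+O_P\big(\sqrt{NL}\log^2N+L^2\xi^2\big).
\end{equation}

We bound the first term from below. Let $u_1,u_2$ be $\cos x_1,\sin x_1$, each centered at its $\mu$-mean. Since $\mu\ge c_0$, we have $u_1^2+u_2^2\ge c_0^2$. By the Poincar\'e inequality, averaging $fu_j$ over cubes changes it in $L^2$ by at most $C\|f\|_{H^1}/m\le C\|f\|_2\,\varepsilon^{-1/s}/m$. Our choice of $m$ therefore gives
\[
\sum_{j=1,2}\ \sum_{\text{cubes }Q}\Big(\int_Qfu_j\Big)^2\gtrsim\xi^2 .
\]
So one of the variables $\int\zeta fu_j$ has standard deviation $\gtrsim\xi$. Being log-concave, it has density $O(1/\xi)$. These two variables are fixed multiples of Fourier coefficients of $v$, and hence $\xi^2/\Var_\mu(v)=O_P(1)$.

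Now $\ip{U(g)}v=\sum_ig_i(v_i-\int v\mu)+O_P(\xi)$. The summands are $O(\|v\|)$ and have conditional mean $\ip wv=o_P(\xi)$. The Berry--Esseen theorem, applied given $\zeta$, shows that $|\ip{U(g)}v|\ge\sqrt N\xi/\log N$ with probability tending to one.

By \eqref{eq:scales}, $\sqrt N\xi\gtrsim N^{3\gamma}$ for some $\gamma>0$ depending only on $s,d,\kappa$. Take the list of all $L=\lfloor N^{j\gamma}\rfloor\le N/2$ with $j\in\mathbb N$. One of them satisfies $N^\gamma\lesssim L\xi^2\lesssim N^{2\gamma}$, and for it the first term of \eqref{eq:comp} dominates. The sign of $\ip{U(g)}v$ does not depend on the swaps. The $p$-value of the scheme with that sign therefore tends to zero.
\end{proof}

\section{Hard Alternatives for Arbitrary Schemes}
\label{sec:lower}

We now let the scheme be arbitrary. The main point is that a permutation cannot move the signal without creating a proportional amount of noise.

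\subsection{Displacement creates variance}

Fix $d'\in\{1,d\}$ and put $\mathbf c(x)=(\cos x_1,\dots,\cos x_{d'})$. Define the \emph{displacement}
\[
\Lambda=\Lambda(\pi)=\min_\varsigma\Big(\sum_i|\mathbf c(Z_{\pi(i)})-\varsigma\,\mathbf c(Z_i)|^2\Big)^{1/2},
\]
where $\varsigma$ ranges over coordinate sign changes. Note that $\Lambda(\pi^{-1})=\Lambda(\pi)$. We use the pooled density
\[
\mu(x)=1+\tau\sum_{l\le d'}l\cos2x_l ,
\]
where $\tau>0$ is a small constant.

\begin{lemma}[Rigidity]\label{lem:rigid}
There are smooth functions $\varphi_1,\dots,\varphi_{d'}$ of the form $(\varphi_l)_l=G\circ\mathbf c$, where $G$ is bi-Lipschitz and commutes with sign changes, such that, uniformly in $\pi$,
\[
\max_l|A\varphi_l|\ge cN\Lambda-O_P(N),\qquad\|A\|_F\ge c\sqrt N\Lambda-O_P(\sqrt N).
\]
\end{lemma}

\begin{proof}
Let $\Sigma$ be the covariance operator of $\Phi_1$, so that $\ip u{\Sigma u}=\Var_\mu(u)$. At $\tau=0$ its top eigenspace consists of the functions $u=\sum_l(a_l\cos x_l+b_l\sin x_l)$. On this space, the derivative of $\Var_\mu(u)$ in $\tau$ is $\sum_{l\le d'}l(a_l^2-b_l^2)/4$. By first-order perturbation theory, for small $\tau>0$ the operator has simple positive eigenvalues $\lambda_l$, $l\le d'$, with eigenvectors $\varphi_l$ that tend to $\cos x_l$ as $\tau\to0$. The equation $\lambda_l\varphi_l=k*\{(\varphi_l-\int\varphi_l\mu)\mu\}$ upgrades this to convergence in every Sobolev norm.

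Both $\mu$ and the kernel are invariant under coordinate reflections, half-period shifts, and translations of the coordinates beyond $d'$. By simplicity, $\varphi_l$ transforms under these maps as $\cos x_l$ does. Thus $(\varphi_l)_l=G\circ\mathbf c$, the map $G$ commutes with sign changes, and $\int\varphi_l\mu=0$. Since $\cos jx$ is a $j^2$-Lipschitz function of $\cos x$, the cosine series shows that the Lipschitz constant of $G-\mathrm{id}$ tends to zero with $\tau$. So $G$ is bi-Lipschitz, and $\Lambda\asymp\max_l\min_\pm|(\varphi_l)_\pi\mp\varphi_l|$.

Let $K$ be the Gram matrix of the $\Psi_i$. The operator $N^{-1}\sum_i\Psi_i\otimes\Psi_i$ is within $O_P(N^{-1/2})$ of $\Sigma$. Hence $K$ has an eigenvector $\tilde\varphi$ with $|\tilde\varphi-\varphi_l|=O_P(1)$, whose eigenvalue $\tilde\lambda$ is at distance $\gtrsim N$ from the others with probability tending to one. Then
\[
|A\tilde\varphi|=|(\tilde\lambda-K)\tilde\varphi_\pi|\gtrsim N\min_\pm|\tilde\varphi_\pi\mp\tilde\varphi| ,
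\]
because $|\tilde\varphi_\pi|=|\tilde\varphi|$. The claims follow from $\|A\|_{\mathrm{op}}\lesssim N$ and $|\varphi_l|\lesssim\sqrt N$.
\end{proof}

\subsection{Signal, mask and coupling}

In the lower bounds, $m$ is a small constant multiple of $\varepsilon^{-1/s}$. For $\nu\in\{m,\dots,2m-1\}^{d'}$ let
\[
f_\nu=2^{d'}\varepsilon\prod_{l\le d'}\sin2x_l\,\sin2\nu_lx_l,\qquad\theta_\nu=f_\nu/\mu,\qquad w_\nu=k*f_\nu .
\]
Then $\|f_\nu\|_2=\varepsilon$, $\|w_\nu\|\lesssim\varepsilon m^{-r}$ and $\|w_\nu\|_\infty\lesssim\varepsilon m^{-2r}$. Moreover,
\begin{equation}\label{eq:lip}
|(\theta_\nu)_\pi-\theta_\nu|\lesssim\varepsilon m\Lambda,\qquad|(w_\nu)_\pi-w_\nu|\lesssim\varepsilon m^{1-2r}\Lambda .
\end{equation}
Indeed, $\sin2x\sin2jx$ is an even, $8j$-Lipschitz function of $\cos x$. The difference $w_\nu-\hat k(2\nu)f_\nu$ is a sum of $2^{d'}$ products $\prod_l\cos\{(2\nu_l\pm2)x_l\}$ with coefficients $O(\varepsilon m^{-2r-1})$, and each product is even and $O(m^2)$-Lipschitz in $\mathbf c$. For the Gaussian kernel, these bounds hold with every finite $r$.

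Let $b=b_N\to0$ be the amplitude of the mask, and choose $\eta\asymp\varepsilon$ with $\eta\ge\|\theta_\nu\|_\infty$. Given $Z$, and independently of $\pi$, construct the following vectors.
\begin{itemize}
\item Let $y$ consist of independent signs with means $b\varphi_1(Z_i)$.
\item Put each index in a set $S$ independently with probability $\eta$. Let $y'$ be $y$ with its entries in $S$ set to zero.
\item Let $z$ vanish off $S$, and let it consist on $S$ of independent signs with means $\theta_\nu(Z_i)/\eta$.
\end{itemize}
Then $g^\pm=y'\pm z$ are the labels of the alternatives $f=(1-\eta)b\varphi_1\mu\pm f_\nu$. A half-period shift of $x_1$ shows that the two summands are orthogonal. So both alternatives lie in $\mathcal C(\varepsilon)$ for large $N$. Put $\Gamma^2=\|A\|_F^2+b^2|A\varphi_1|^2$.

\begin{lemma}[Coupling bounds]\label{lem:couple}
\leavevmode
\begin{enumerate}[label=(\roman*)]
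\item $D(y')=(1-\eta)^2D(y)+o_P(\Gamma)$.
\item $D(z)\le O_P\big(m^{\kappa-2r}\min\{N,m\sqrt N\Lambda\}+\varepsilon N\big)$.
\item If $\Gamma/(\sqrt N+bN)\to\infty$, then $\Prob(|D(y)|\le x\Gamma\mid Z,\pi)\le C\sqrt x+o(1)$ for all $x>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $y_i'=(1-\eta+\xi_i)y_i$, where the $\xi_i$ are i.i.d., centered and of variance at most $\eta$. The difference in question is
\[
2(1-\eta)\sum_i\xi_iy_i(Ay)_i+\sum_{i,j}\xi_i\xi_jy_iy_jA_{ij}.
\]
It is centered because $A$ has trace zero, and its conditional variance is $O(\eta\Gamma^2)$.

(ii) We have $U(z)=Nw_\nu+e$ with $\|e\|^2=O_P(\varepsilon N)$. By \eqref{eq:D}, $D(z)\le2N\ip{w_\nu}{V(z)}+\|e\|^2$. Given $(Z,\pi)$, the expectation of $|\ip{w_\nu}{V(z)}|$ is at most $\eta\sum_i|w_\nu(Z_i)-w_\nu(Z_{i'})|$. Now apply the bound on $\|w_\nu\|_\infty$, \eqref{eq:lip} and \eqref{eq:scales}.

(iii) We use the invariance principle \citep[Theorem~2.1]{moo} together with the inequality of \citet{cw}. Let $Q$ be a multilinear polynomial of degree at most two in independent standardized variables with bounded third absolute moments. Suppose that $\Var\,Q=1$, and that the squared coefficients of the monomials containing any one variable sum to at most $\iota$. These results give $\Prob(|Q|\le x)\le C(\sqrt x+\iota^{1/16})$.

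As a polynomial in the standardized $y_i$, the variable $D(y)$ has variance at least $c\Gamma^2-CN$. The sum for each variable is $O(N+b^2N^2)$. So $\iota\to0$ after normalization.
\end{proof}

\subsection{Alternatives that no $p$-value detects}

In this subsection $d'=d$, $b=0$, $g=g^+$, and $\nu$ is uniformly distributed.

\begin{lemma}[Comparison with the null]\label{lem:null}
Suppose either that $d-1<\kappa<\min\{d,2r-1\}$, or that the scheme is fixed and $\kappa<2r$. Then there is a sequence $R$ with $1\ll R\ll1/(\varepsilon m)$ such that
\begin{equation}\label{eq:null}
D(g)\le D(y)+o_P\big(\|A\|_F+R\sqrt N\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $D(g)=D(y')+2y'^\top Az+D(z)$, and the middle term is $O_P(|Az|)$. By Lemma~\ref{lem:couple}(i) and $D(y)=O_P(\|A\|_F)$, it suffices to bound $|Az|$ and $D(z)$ from above.

In the first case, $\E[zz^\top\mid Z]\preceq\eta I+m^{-d}\sum_\nu\theta_\nu\theta_\nu^\top$. Consider the Gram matrix of the vectors $\theta_\nu$. Its mean has operator norm $O(N\varepsilon^2)$, since $\|\sum_\nu a_\nu f_\nu\|_2\lesssim\varepsilon|a|$. Its deviation from the mean has Frobenius norm $O_P(m^d\sqrt N\varepsilon^2)$, which is smaller because $2s+\kappa>2d$. Thus
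\[
|Az|^2=O_P(\varepsilon+m^{\kappa-d})\|A\|_F^2=o_P(\|A\|_F^2).
\]
Lemmas~\ref{lem:rigid} and~\ref{lem:couple}(ii) give $D(z)\le o_P(\|A\|_F+\sqrt N)+O_P(\varepsilon N)$. Choose $R$ with $\varepsilon\sqrt N\ll R\ll1/(\varepsilon m)$, which is possible because $\kappa/2<s-1$.

In the second case, let $L$ be the number of indices moved by $\pi$. Since $N\|w_\nu\|^2\to0$, we have $\|U(z)\|=o_P(\sqrt N)$. Given $(\pi,\nu)$, the vector $V(z)$ is a sum of $L$ terms with mean $w_\nu$ and second moment $O(\varepsilon)$, each independent of all but two of the others. So $\|V(z)\|=o_P(\sqrt L)$. By \eqref{eq:D} and \eqref{eq:Ax}, both $|Az|$ and $D(z)$ are $o_P(\sqrt{NL})$. Among the pairs $\{i,\pi(i)\}$ with $\pi(i)\ne i$, at least $L/3$ can be chosen disjoint. The law of large numbers therefore gives $\sqrt L=O_P(\Lambda+1)$. Lemma~\ref{lem:rigid} now proves \eqref{eq:null} for any admissible $R$.
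\end{proof}

The bound \eqref{eq:null} does not control the sign of a comparison when $\|A\|_F$ is small. Such permutations, however, nearly preserve the law of the labels. The next proof combines these two facts. It uses that two laws of independent signs, with mean vectors $a,a'\in[-\frac12,\frac12]^N$, are at total variation distance $O(|a-a'|)$.

\begin{lemma}[The $p$-value behaves as under the null]\label{lem:valid}
Under the hypotheses of Lemma~\ref{lem:null}, $\limsup_N\Prob(P\le\alpha)\le\alpha$ for every $\alpha$.
\end{lemma}

\begin{proof}
Fix $n$ and draw $\sigma_1,\dots,\sigma_n$ independently from $q$. Put
\[
T_i(x)=T(x_{\sigma_i}),\qquad\mathrm{rk}_j(x)=\#\{i:T_i(x)\ge T_j(x)\},\qquad g^j=g_{\sigma_j^{-1}},\qquad y^j=y_{\sigma_j^{-1}} .
\]
The ratio $\mathrm{rk}_j(g^j)/n$ is within $O(n^{-1/2})$ in $L^2$ of the $p$-value based on $\sigma_0=\sigma_j$. By exchangeability it suffices to prove, for each integer $a\le n$, that
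\begin{equation}\label{eq:rank}
\sum_j\Prob(\mathrm{rk}_j(g^j)\le a)\le a+o(1).
\end{equation}

Let $d_{ij}$ be the Frobenius distance between the quadratic forms $T_i$ and $T_j$, divided by $\sqrt N$. Choose deterministic scales $R=R_0\ll R_1\ll\dots\ll R_{n^2}\ll1/(\varepsilon m)$. Some interval $(R_-,R_+]$ between consecutive scales contains no $d_{ij}$. The indices thus split into clusters of diameter at most $R_-$, at mutual distance more than $R_+$. The clusters depend only on $Z$ and the $\sigma_i$, on which we now condition.

Let $C$ be a cluster with least element $c$, and let $j\in C$. By Lemma~\ref{lem:rigid} and \eqref{eq:lip}, the laws of $g^j$ and $g^c$ are $o_P(1)$ apart in total variation. By \eqref{eq:null}, $(T_j-T_c)(g^j)\le O_P(R_-\sqrt N)$. The same bound therefore holds at $g^c$.

For $i\notin C$, Lemma~\ref{lem:couple}(iii) shows that $|(T_c-T_i)(y^c)|$ dominates both $R_-\sqrt N$ and the error in \eqref{eq:null}. Hence, with probability tending to one,
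\[
i\notin C,\quad T_i(y^c)>T_c(y^c)\qquad\Longrightarrow\qquad T_i(g^c)>\max_{j\in C}T_j(g^c).
\]
Let $n_C(y^c)$ count the indices $i$ on the left. At most $\min\{|C|,(a-n_C(y^c))_+\}$ members of $C$ then have rank at most $a$ at $g^c$. Each $y^c$ has the law of $y$, so the left side of \eqref{eq:rank} is at most
\[
\E\sum_C\min\{|C|,(a-n_C(y))_+\}+o(1).
\]
At $y$, differences within a cluster are $O_P(R_-\sqrt N)$, and differences between clusters are of larger order. So with probability tending to one the clusters occupy disjoint intervals of values, and the sum equals $a$.
\end{proof}

\section{From Comparisons to Power}
\label{sec:power}

\subsection{The exact threshold for finite families}

A \emph{finite family} consists of $n$ schemes, with $n$ bounded as $N\to\infty$. Its test rejects when $\min_jP_j\le\alpha/n$, and has level $\alpha$ for every $N$. The family is \emph{consistent} if, for every $\alpha\in(0,1)$, its worst-case power over $\mathcal C(\varepsilon)$ tends to one. It is \emph{powerless} if, for every $\alpha$, that power is at most $\alpha+o(1)$.

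\begin{theorem}[Detection threshold of restricted permutations]\label{thm:family}
Let $\varepsilon=N^{-s/(2s+\kappa)}$ and
\[
\boxed{\quad\kappa_*=\min\{d,\,2r-1\}.\quad}
\]
\begin{enumerate}[label=(\alph*)]
\item If $\kappa>\kappa_*$, some finite family is consistent. If $\kappa>2r-1$, full relabeling and one local scheme suffice.
\item If $\kappa<\kappa_*$, every finite family is powerless.
\item Full relabeling is consistent if $\kappa>2r$. Every finite family of fixed schemes is powerless if $\kappa<2r$.
\end{enumerate}
\end{theorem}

\begin{proof}
The class $\mathcal C(\varepsilon)$ shrinks as $\kappa$ increases, so in each part we may move $\kappa$ toward the threshold.

(a) Include full relabeling in the family. By \eqref{eq:full}, it handles all alternatives with $B>\log N$. If $\kappa>d$, Lemma~\ref{lem:comp} handles the rest. If $\kappa=2r-t$ with $0<t<1$, use instead the local scheme with $\rho=m^{-2}\log N$. For $B\le\log N$ we have $m^t\sqrt\rho(1+B)\to0$, so Lemma~\ref{lem:local} applies.

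(b) Since $\kappa_*>d-1$, we may assume $\kappa>d-1$. The prior on $\nu$ in Lemma~\ref{lem:valid} is the same for every scheme. By a union bound, the average power under this prior is at most $\alpha+o(1)$.

(c) At least half of $\|f\|_2^2$ lies at frequencies $O(m)$, so $B^2\gtrsim m^{\kappa-2r}$. The first claim follows from \eqref{eq:full}. The second follows from Lemma~\ref{lem:valid} as in (b).
\end{proof}

\subsection{The minimax error of a single $p$-value}

Define the minimax error of one restricted test by
\[
\mathcal R_N=\inf_{\text{schemes}}\ \inf_{\alpha\in(0,1)}\Big\{\alpha+\sup_{\mathcal C(\varepsilon)}\Prob(P>\alpha)\Big\}.
\]

\begin{theorem}[Error of the best single scheme]\label{thm:single}
For a Mat\'ern kernel, let $\kappa=2r-t$, where $t>0$ and $1/t$ is not an integer. Put $J=\lceil1/t\rceil$. Then
\[
\boxed{\quad\frac1{4J}\le\liminf_N\mathcal R_N\le\limsup_N\mathcal R_N\le\frac1J .\quad}
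\]
One scheme has worst-case power at least $1-1/J-o(1)$ at every fixed level. For the Gaussian kernel, $\liminf_N\mathcal R_N\ge1/4$ for every $\kappa$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} We may assume $J\ge2$. Choose $t'$ with $t<t'<1/(J-1)$. Run the local scheme with $\rho$ drawn uniformly from the values $\frac14m^{-2(j-1)t'}$, $1\le j\le J$. All of them satisfy $\rho m^2\to\infty$. For any alternative, at most one value puts $\sqrt\rho(1+B)$ in $[m^{-t}/\log N,\ \log N]$. Lemma~\ref{lem:local} applies to all the others.

\emph{A symmetry bound.} For the lower bound take $d'=1$ and $\nu=m$. Let $E$ be an event determined by $\Lambda$, and let $x$ be a label vector independent of $\pi$ given $Z$. Suppose that on $E$ the conditional law of $x_\pi$ is within $o(1)$, in total variation, of that of $x$ or of $-x$. Then
\begin{equation}\label{eq:sym}
\Prob(D(x)\le0,\ E)\ge\tfrac12\Prob(E)-o(1).
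\end{equation}
This holds because $D_{\pi^{-1}}(x_\pi)=-D_\pi(x)$, the function $D$ is even, and $\pi^{-1}$ has the same conditional law as $\pi$.

\emph{One mask for each range of displacements.} Put $\delta=\Lambda/\sqrt N\in[0,2]$. Cut $[0,2]$ at the points $m^{-j/J}$, $1\le j<J$, and let $E_j$ be the event that $\delta$ lies in the $j$th interval from the top. On $E_j$,
\[
\delta\le2m^{-(j-1)/J},\qquad\min\{1/\delta,m\}\le m^{j/J}.
\]
Choose $j$ with $\Prob(E_j)\ge1/J$. This probability does not depend on the mask, since $\mu$ is fixed. Set
\[
b=\frac{m^{(j-1)/J}}{\sqrt N\log N}.
\]
By \eqref{eq:EP}, it suffices to prove that
\begin{equation}\label{eq:quarter}
\tfrac12\sum_\pm\Prob(D(g^\pm)\le0,\ E)\ge\tfrac14\Prob(E)-o(1)
\end{equation}
for $E=E_j$. We prove it separately on the parts where $\Lambda\le\Lambda_0$ and $\Lambda>\Lambda_0$, with $\Lambda_0=1/(\varepsilon m\log N)\to\infty$.

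On $E_j$ we have $b\Lambda\to0$, so $b(\varphi_1)_\pi$ is within $o(1)$ of $b\varphi_1$ or of $-b\varphi_1$. If also $\Lambda\le\Lambda_0$, then \eqref{eq:lip} shows that $(\theta_\nu)_\pi$ is within $o(1)$ of $\theta_\nu$. Thus \eqref{eq:sym} applies to the equal mixture of the laws of $g^+$ and $g^-$. This gives \eqref{eq:quarter} on the first part.

On the second part, Lemma~\ref{lem:rigid} gives $\Gamma\gtrsim N\delta(1+b\sqrt N)$ with probability tending to one. By Lemma~\ref{lem:couple}(ii),
\[
\frac{D(z)}\Gamma\le O_P\Big(\frac{m^{-t}\min\{1/\delta,m\}}{b\sqrt N}+\frac\varepsilon\delta\Big)
=O_P\big((m^{1/J-t}+m^{1+\kappa/2-s})\log N\big)=o_P(1),
\]
since $t>1/J$ and $\kappa/2<r\le s-1$. With Lemma~\ref{lem:couple}(i), this gives
\begin{equation}\label{eq:pm}
D(g^+)+D(g^-)=2D(y')+2D(z)\le2(1-\eta)^2D(y)+o_P(\Gamma).
\end{equation}
By Lemma~\ref{lem:couple}(iii), outside an event of vanishing probability, $D(y)\le0$ forces one of $D(g^\pm)$ to be negative. Applying \eqref{eq:sym} to $y$ proves \eqref{eq:quarter}.

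\emph{The Gaussian kernel.} Take $b=0$ and let $E$ be the whole space. The part $\Lambda\le\Lambda_0$ is treated as before. On the other part $\Gamma\gg\sqrt N$ in probability, and we adjust the coupling to make $D(z)$ negligible.

For $|\omega|\le\log N$, the sum $\sum_iz_ie^{\mathrm i\omega\cdot Z_i}$ has mean zero and variance at most $\eta N$. The Gram matrix of these exponentials on $\{Z_i:i\notin S\}$ has polylogarithmic size and entrywise fluctuations of order $\sqrt N$. Its least eigenvalue is therefore $\gtrsim N$ with probability tending to one. So there is a real vector $\chi$, supported off $S$, such that
\[
\sum_i(z_i-\chi_i)e^{\mathrm i\omega\cdot Z_i}=0\quad(|\omega|\le\log N),\qquad|\chi|^2=O_P(\varepsilon\log^dN)=o_P(1).
\]
Independently add each $i\notin S$ to $S$ with probability $|\chi_i|$, setting $z_i=-\operatorname{sign}\chi_i$. This changes the laws of $g^\pm$ by $o(1)$ in total variation. It changes the off-diagonal part of $D(y')$ by $O_P(|\chi|^{1/2}\|A\|_F)$, and the diagonal part by $O_P(\sum_i|\chi_i|)=o_P(\sqrt N)$. Since $\sum_{|\omega|>\log N}\hat k(\omega)=O(N^{-2})$, the new $z$ satisfies
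\[
D(z)\le\|U(z)\|^2=O_P\Big(1+\sum_i|\chi_i|\Big)=o_P(\Gamma).
\]
So \eqref{eq:pm} holds again, and \eqref{eq:quarter} follows.
\end{proof}

\begin{corollary}[The MDE exponent depends on the target power]
Fix a Mat\'ern kernel, a level $\alpha>0$ and a target power $1-\beta<1$, with $\alpha+\beta<1/4$. Let $t_*$ be the supremum of those $t$ for which one scheme attains this power uniformly at $\kappa=2r-t$, for all large $N$. Then
\[
\beta\le t_*\le\min\{1,\,8(\alpha+\beta)\}.
\]
For full relabeling the corresponding supremum is zero.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:single}. If $t<\beta$, then $1/J<\beta$. If $t>1$, then $J=1$. If $t<1$, then $1/(4J)\ge t/8$. The last claim is Theorem~\ref{thm:family}(c).
\end{proof}

\section{Design of Restricted Permutations}
\label{sec:design}

The results give the following answers, for MMD, to the design questions of \citet{ho}.

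\begin{itemize}[leftmargin=*]
\item \textbf{Blocks.}
They must depend on the pooled sample, since fixed sets do not improve the exponent. Cubes of side about $\varepsilon^{-1/s}$, the shortest relevant wavelength, attain the optimal threshold.

\item \textbf{Swaps.}
When $2r\le d+1$, local swaps attain the optimal threshold. For smoother kernels, random complementary blocks attain it. Both orientations are run, because the sign of the leading term in \eqref{eq:comp} is not known in advance.

\item \textbf{The ratio $\rho$.}
The bound \eqref{eq:snr} leaves one window of alternatives uncovered for each value of $\rho$, and Theorem~\ref{thm:single} shows that no design removes this defect. If only one $p$-value may be reported, drawing $\rho$ from a geometric grid is optimal within a factor of four. If two may be reported, a small $\rho$ should be combined with the classical test, which detects the masks that defeat it.
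\end{itemize}

The upper bounds show that an individual comparison succeeds with probability tending to one. They therefore remain true with $\lceil n/\alpha\rceil$ Monte Carlo permutations for each of the $n$ schemes.

\section{Conclusion}

Restricting the permutations improves the separation rate of a fixed-kernel MMD test polynomially, with no change to the statistic and no loss of exactness. With finitely many $p$-values, the best exponent is $\min\{d,2r-1\}$. This always improves on full relabeling, and it always falls short of the unrestricted minimax exponent $d/2$. With one $p$-value, masking ties the attainable gain to the tolerated error.

Some questions remain. The constants in Theorem~\ref{thm:single} differ by a factor of four, and the boundary case $\kappa=\kappa_*$ is not treated. Our analysis is asymptotic, and it assumes balanced random labels and smooth positive densities on the torus. The lower bounds do not cover schemes that use some of the labels, or a growing number of $p$-values.

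\end{document}
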